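# Certified refitted tests for Cox's model: a chi-square limit that is checked rather than assumed

Claude

*Autonomous unpublished manuscript*

## Abstract

A refitted test selects a model on one half of the sample and tests on the other. Combining several splits recovers power, but the known normal limits for such combinations restrict the behavior of the selection rule. We show that a check computed from the data can replace these restrictions. We consider i.i.d. data, a fixed number of constraints, and an arbitrary learning rule whose held-out estimates are asymptotically linear with bounded eighth moments. On the event that the check passes, the studentized average over splits is asymptotically chi-square, up to an error that can be made arbitrarily small uniformly in the rule. The number of fits does not depend on the sample size or the dimension. In Cox's model, under boundedness conditions and for submodels of size $o(n^{1/3})$, we obtain a test whose limiting size is arbitrarily close to the nominal level for every sure-screening selector. Its power is arbitrarily close to the oracle's when the false inclusions do not recur across splits. The result also gives confidence intervals for cross-validated risk.

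**Key words and phrases:** cross-fitting, Cox proportional hazards, pretesting, refitting, Stein's method, uniform validity

## 1 Introduction

Let $O_1,\dots,O_n$ be i.i.d. censored observations from Cox's model with coefficient $\theta=(\beta^\top,\gamma^\top)^\top$. The nuisance parameter $\beta$ is sparse and its dimension is unrestricted. For a matrix $A$ with $m$ linearly independent rows, consider

$$H_0: A\gamma=Ar\qquad\text{versus}\qquad H_a: A\gamma\ne Ar. \tag{1}$$

Following the refitting idea of Fan, Guo and Hao (2012), Tang (n.d.) selects a submodel on each half of the data and refits it on the other half. This gives standardized vectors $\zeta_{n,1},\zeta_{n,2}$ and the statistic $T_{n,L}=\frac12|\zeta_{n,1}+\zeta_{n,2}|^2$. The aim is a test with correct size and full-sample power when the selector keeps spurious variables.

The difficulty is that each half chooses the score evaluated on the other. Theorem 5 of that paper asserts a $\chi^2_m$ limit, but its proof treats the law of the iterated logarithm as giving a limit rather than a limit superior. Example 1 below shows that sure screening with one false inclusion does not imply the conclusion. Kim and Ramdas (2024) and He and Yan (2026) exhibit non-normal limits for other cross-fitted statistics.

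Existing remedies are of two kinds. The first restricts the learner. It assumes stability (Bayle et al., 2020; Austern and Zhou, 2025), weaker stability together with locality (Fava, 2026), a finite-dimensional linear representation (He and Yan, 2026), or a dependence between splits that settles as $n$ grows (Guo and Shah, 2025).

The second kind allows every learner but loses power even for well-behaved ones. It inflates p-values (Meinshausen, Meier and Bühlmann, 2009) or tests only on observations that follow the training data (Luedtke and van der Laan, 2016). Du et al. (2026) determine the sharp worst-case variance of repeated cross-validation, and show that it does not in general give valid normal critical values.

An analyst would like to look at the data and use the efficient calibration when it applies. Two obstacles are well known. Pretesting usually destroys uniform validity (Leeb and Pötscher, 2005), and one sample says little about the stability of a black box (Kim and Barber, 2023).

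We show that this plan can nevertheless be carried out. For fixed $m$, and under a moment bound and asymptotic linearity on a single split, we prove the following, each up to an arbitrarily small asymptotic error.

1. For every learner, the studentized split average is $\chi^2_m$ on the event that an explicit check passes (Theorem 1).
2. A nondegenerate single-split statistic remains $\chi^2_m$ on the event that the check fails (Theorem 2). Switching between the two therefore costs no level.
3. If only an upper bound on the level is wanted, the number of fits is polynomial in the inverse accuracy (Theorem 3).
4. The check accepts learners that are far from stable (Theorem 4).

The check does not establish that the learner is regular. The learner may be irregular on a set of samples of probability one half, and the calibration is still right on the samples that pass. The proof has two parts. The error in Stein's method for a split average is governed by two observable quantities. An entropy inequality then shows that conditioning on their smallness across subsamples barely disturbs the integration by parts behind Stein's method.

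Several ingredients have predecessors. The perturbation argument follows Stein (1986) and Chatterjee (2008). Our variance is a discrete form of the second-order Stein formula of Bellec and Zhang (2021), and Fava (2026) also estimates cross-fold dependence by products of contrasts. The entropy bound adapts Impagliazzo, Moore and Russell (2014). Checking before reporting appears in bootstrap diagnostics (Beran, 1997) and in differential privacy (Dwork and Lei, 2009; Smith and Thakurta, 2013). Wang, He and Xu (2020) study the efficiency gained by averaging refitted estimates.

Section 2 treats general learners and Section 3 returns to Cox's model. Conditions and proofs are in the appendices, and the lemmas are in the supplement.

## 2 Certified Testing for General Learners

### 2.1 The Test Statistic

A learner assigns to each $T\subset\{1,\dots,n\}$ a target $\vartheta_T\in\mathbb R^m$ and an $\mathbb R^m$-valued score $\psi_T$. Both depend on the data only through $(O_i)_{i\in T}$. The score satisfies $P\psi_T=0$, where $P$ integrates over a new observation. The distribution and the learner may change with $n$.

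Given a disjoint validation set $V$, we compute an estimate $\hat\vartheta$ and residuals $\hat\psi_j$, $j\in V$, with

$$\hat\vartheta-\vartheta_T\approx\frac1{|V|}\sum_{j\in V}\psi_T(O_j),\qquad \hat\psi_j\approx\psi_T(O_j).$$

Condition (A2) of Appendix I makes this precise. In cross-validation, $\vartheta_T$ is the risk of the fitted predictor, $\hat\vartheta$ is its held-out error, and the $\hat\psi_j$ are its centered held-out losses. There (A2) follows from the moment condition (A1).

Fix a deletion rate $\varepsilon\in(0,1/2]$, a variance floor $\nu\in(0,1]$ and an integer $B\ge4$. Put $n_0=(1-\varepsilon)n$. One *run* consists of three steps.

(i) *Subsample.* Form $U$ by deleting each index independently with probability $\varepsilon$.

(ii) *Split and refit.* Draw independent uniform sign vectors $\sigma_1,\dots,\sigma_B\in\{\pm1\}^n$. For split $a$, train on $T_a=\{j\in U:\sigma_{aj}=1\}$ and validate on $V_a=U\setminus T_a$. Set

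$$\hat y_{aj}=2n_0^{-1/2}\,1\{j\in V_a\}\,\hat\psi_{aj},\qquad c_{aa'}=\sum_j\hat y_{aj}\sigma_{a'j},\qquad k_{aa'}=\sum_j\hat y_{aj}^\top\hat y_{a'j}.$$

(iii) *Summarize.* With $\langle\cdot\rangle$ denoting the average over ordered tuples of distinct splits, let

$$\hat\Gamma=\langle c_{12}c_{21}^\top\rangle,\quad \hat k=\langle k_{12}\rangle,\quad \hat v=\langle k_{12}\,c_{31}^\top c_{42}\rangle,\quad \hat\omega=\langle c_{12}\otimes c_{21}\otimes c_{31}\rangle.$$

The run *raises an alarm* unless these are defined and

$$\lambda_{\min}(\hat\Gamma)\ge\nu,\qquad \hat k\le1/\nu,\qquad |\hat v|+|\hat\omega|\le B^{-1/4}. \tag{2}$$

Averaged over split 3, $c_{31}$ compares the two halves of split 1 in the direction being tested. Thus $\hat v$ and $\hat\omega$ measure whether the fitted score, and its contribution to the variance, react to the tested statistic.

The check performs $J$ independent runs and *passes* if none raises an alarm. Call this event $\mathcal P$. One further run gives the statistic

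$$T_{n,C}=\hat F^\top\hat\Gamma^{-1}\hat F,\qquad \hat F=\frac{\sqrt{n_0}}{B}\sum_{a=1}^B(\hat\vartheta_a-\vartheta_{T_a}). \tag{3}$$

We set $T_{n,C}=0$ if it is undefined or $\hat\Gamma$ is not positive definite. Inverting (3) gives a confidence region for $B^{-1}\sum_a\vartheta_{T_a}$. The first split of this run also gives the single-split statistic

$$T_{n,1}=|V_1|\,(\hat\vartheta_1-\vartheta_{T_1})^\top\hat\Sigma^{-1}(\hat\vartheta_1-\vartheta_{T_1}),\qquad \hat\Sigma=|V_1|^{-1}\sum_{j\in V_1}\hat\psi_{1j}\hat\psi_{1j}^\top .$$

### 2.2 Large-Sample Theory

**Notation.** The tuning constants stay fixed as $n\to\infty$. We write $G_m$ for the $\chi^2_m$ distribution function and $\chi^2_{m,\alpha}$ for its upper $\alpha$-quantile. The exponent $c_0>0$ is absolute. Unless stated otherwise, $C$ depends only on $m$, $\nu$ and the moment bound $\kappa$ in (A1).

**Theorem 1.** Assume (A1) and (A2). Draw $J$ uniformly from $\{2,4,\dots,2^R\}$, independently of everything else. Then

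$$\limsup_{n\to\infty}\,\sup_x\big|\Pr(\mathcal P,\ T_{n,C}\le x)-\Pr(\mathcal P)\,G_m(x)\big|\le C\{(\varepsilon R)^{-c_0}+B^{-c_0}\}. \tag{4}$$

The learner need not be stable, symmetric, consistent or of bounded complexity. The matrix $\hat\Gamma$ need not approach a nonrandom limit.

**Theorem 2.** Assume (A1)–(A3) and draw $J$ as in Theorem 1. Then (4) holds with $T_{n,1}$ in place of $T_{n,C}$, both for $\mathcal P$ and for its complement. This remains true if (2) is replaced by any alarm rule that uses the data only through $(O_i)_{i\in U}$.

**Corollary 1.** Under the assumptions of Theorem 2, suppose that the null hypothesis specifies all the targets $\vartheta_T$. Using the alarm (2), compare $T_{n,C}$ with $\chi^2_{m,\alpha}$ if the check passes, and $T_{n,1}$ otherwise. Every limit point of the null rejection probability is within $C\{(\varepsilon R)^{-c_0}+B^{-c_0}\}$ of $\alpha$.

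These two-sided bounds use up to $2^R$ runs. A one-sided bound is much cheaper.

**Theorem 3.** Assume (A1) and (A2), and let $J$ be nonrandom. Then

$$\limsup_{n\to\infty}\Pr(\mathcal P,\ T_{n,C}>\chi^2_{m,\alpha})\le\alpha+C(J^{-c_0}+B^{-c_0}),$$

where $C$ may also depend on $\alpha$ and $\varepsilon$.

**Remark 1.** The restriction to $\mathcal P$ is essential. Mix into $P$ a special record of probability $1/n$, and let the learner behave arbitrarily when it sees that record. With probability tending to $e^{-1}$ the record is absent, and the sample is exactly one from $P$. A check that passes with probability tending to one under $P$ therefore passes with limiting probability at least $e^{-1}$ under the mixture. Passing cannot show that the learner is regular with high probability.

We next describe what passing gains and when it occurs. Put $\Sigma_T=P\psi_T\psi_T^\top$.

**Theorem 4.** Assume (A1) and (A2).

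(i) Up to $O_P(B^{-1/2})+o_P(1)$, the matrix $\hat\Gamma$ is bounded above by the average of $\Sigma_T$ over all splits of $U$.

(ii) If (N) or (S) holds, then $\limsup_n\Pr(|\hat v|+|\hat\omega|>B^{-1/4})\le CB^{-1/2}$.

(iii) Under (N), with $\Sigma^\circ=P\psi^\circ\psi^{\circ\top}$,

$$\hat F=n_0^{-1/2}\sum_{j\in U}\psi^\circ(O_j),\qquad\hat\Gamma=\Sigma^\circ,\qquad\hat k=\operatorname{tr}\Sigma^\circ,$$

each up to $O_P(B^{-1/2})+o_P(1)$. If also $\lambda_{\min}(\Sigma^\circ)\ge2\nu$ and $\operatorname{tr}\Sigma^\circ\le1/(2\nu)$, then $\limsup_n\Pr(\mathcal P^c)\le C\,E(J)B^{-1/2}$.

**Remark 2.** By (i), the certified variance is essentially no larger than the variance that cross-fitting would report if the two halves were independent. Condition (N) says that the score is a fixed function plus noise that does not recur when the split is perturbed. The noise need not be small. Condition (S) is $L^1$ stability of order $o(n^{-1/2})$ for bounded scores. For classification error it allows one observation to change a prediction with probability $o(n^{-1/2})$, and it involves no locality assumption.

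**Remark 3.** The constants are not optimized, and we make no claim about finite-sample performance.

## 3 Refitted Tests in Cox's Model

### 3.1 The certified refitted test

Write $O=(W,S,\delta)$ for the covariates, the observed time and the event indicator. The hazard is $\lambda_0(t)\exp(\theta^{*\top}W)$. We first show that sure screening does not calibrate $T_{n,L}$.

**Example 1.** Let the lifetime be standard exponential and censored at $\tau$. Let $X,X'$ be independent random signs, independent of the lifetime. Test the coefficient of $Z=X+X'$, and retain the nuisance covariate $X$ when $\sum\delta_iX_i>0$ on the training half. Both possible models are correct.

On half $k$, the standardized sums of $\delta X$, $(\delta-S)X$ and $(\delta-S)X'$ converge to standard normal variables $A_k,B_k,C_k$. Here $C_k$ is independent of the other two, and $\operatorname{corr}(A_k,B_k)=\rho=\tau/(e^\tau-1)$. The limit of $\zeta_{n,1}$ is $C_1$ if $A_2>0$ and $(B_1+C_1)/\sqrt2$ otherwise, and symmetrically for $\zeta_{n,2}$. The covariance of the two limits is

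$$\tfrac12\big(E[B_11\{A_1\le0\}]\big)^2=\rho^2/(4\pi).$$

The limit of $T_{n,L}$ thus has mean $1+\rho^2/(4\pi)$ and is not $\chi^2_1$.

To apply Section 2, let any selector choose a submodel $M(T)$ containing the coordinates of $\gamma$. Maximize the partial likelihood of this submodel on $V$, and put

$$\hat\vartheta=A\hat\gamma,\qquad \hat\psi_j=\tilde A\,\hat{\mathcal I}^{-1}\hat u_j,\qquad\tilde A=(0,A).$$

Here $\hat{\mathcal I}$ is the observed information per subject and $\hat u_j$ is the score residual of Lin and Wei (1989). To test (1), use Corollary 1 with $Ar$ in place of each $\vartheta_T$.

### 3.2 Size and power

Let $M_o$ consist of the support of $\beta^*$ and the coordinates of $\gamma$. For a submodel $M$, let $u_M$ be the score of one subject and $\mathcal I_M=Pu_Mu_M^\top$. Define

$$\varphi_M=\tilde A\mathcal I_M^{-1}u_M,\qquad \Delta_n=A\gamma^*-Ar,\qquad \eta_{n,o}^2=n\Delta_n^\top(P\varphi_{M_o}\varphi_{M_o}^\top)^{-1}\Delta_n .$$

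The last quantity is the oracle noncentrality.

**Theorem 5.** Assume (B1) and (B2), and draw $J$ as in Theorem 1. Here $C$ may depend on the constants in those conditions.

(i) Under $H_0$, every limit point of the rejection probability is within $C\{(\varepsilon R)^{-c_0}+B^{-c_0}\}$ of $\alpha$.

(ii) Suppose that $\Delta_n=O(n^{-1/2})$, that $\nu$ is small enough, and that $d_T=\varphi_{M(T)}-\varphi_{M_o}$ satisfies (N). Then the power is within $C(2^RB^{-1/2}+B^{-c_0})+o(1)$ of

$$\Pr\{\chi^2_m((1-\varepsilon)\eta_{n,o}^2)>\chi^2_{m,\alpha}\}.$$

**Remark 4.** Taking $\varepsilon$ small, then $R$ large, then $B$ large makes every error small. The function $d_T$ lies in the span of the scores of the false inclusions, residualized on the oracle scores. Hence (N) holds if these residualized scores are mutually uncorrelated and, with probability tending to one, the two splits in (N) share no false inclusion. Over-selection may then inflate the variance of every single refit, while the test keeps nearly the oracle power. Sure screening remains an assumption, and $m$ is fixed.

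## Appendix I. Notation and conditions

In the conditions, $(T,V)$ is the first split of a run.

**(A1)** $E\,P|\psi_T|^8\le\kappa$.

**(A2)** The quantities $\hat\vartheta$ and $\hat\psi_j$ use only the observations in $T\cup V$, and

$$\hat\vartheta-\vartheta_T-\frac1{|V|}\sum_{j\in V}\psi_T(O_j)=o_P(n^{-1/2}),\qquad \frac1n\sum_{j\in V}|\hat\psi_j-\psi_T(O_j)|^2=o_P(1).$$

**(A3)** $\lambda_{\min}(\Sigma_T)\ge1/\kappa$.

**(N)** $\psi_T=\psi^\circ+d_T$, where $\psi^\circ$ is nonrandom, $P\psi^\circ=0$, $P|\psi^\circ|^8\le\kappa$ and $E|Pd_T^\top d_{T'}|\to0$. Here $T'$ is the training set obtained by redrawing each sign independently with probability $1/2$.

**(S)** The scores are uniformly bounded, and $\beta_n=n^{-1}\sum_kE\,P|\psi_{T\cup\{k\}}-\psi_{T\setminus\{k\}}|=o(n^{-1/2})$.

**(B1)** Covariates are constant in time, and censoring is independent of the lifetime given $W$. Follow-up ends at $\tau$. For a constant $C_0$, we have $\Lambda_0(\tau)\le C_0$, $\Pr(S\ge\tau)\ge1/C_0$ and $|\theta^{*\top}W|\le C_0$. The eigenvalues of $AA^\top$ lie in $[1/C_0,C_0]$.

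**(B2)** With probability tending to one, $M(T)$ belongs to a nonrandom family $\mathcal M_n\ni M_o$. For some $d=o(n^{1/3})$, every $M\in\mathcal M_n$ satisfies

$$M\supset M_o,\quad |M|\le d,\quad |W_M|^2\le C_0d,\quad \sup_{|a|=1}E|a^\top W_M|^8\le C_0,\quad\lambda_{\min}(\mathcal I_M)\ge1/C_0 .$$

When $M(T)\notin\mathcal M_n$, read $\varphi_{M(T)}$ as $\varphi_{M_o}$.

We write $|\cdot|$ for the Euclidean norm of a tensor and $\|\cdot\|_p$ for the $L^p$ norm. For an array $a=(a_k)$, put $|a|_2^2=\sum_k|a_k|^2$ and $|a|_\infty=\max_k|a_k|$. The symbol $\lesssim$ hides constants of the kind allowed in the statement being proved.

Let $U$ be the subsample of the final run. Let $E_\sigma$ average over a fresh split $\sigma$ of $U$, with the data fixed. Define

$$y_j=2n_0^{-1/2}1\{j\in V\}\psi_T(O_j),\quad f_j=E_\sigma y_j,\quad b_{ij}=E_\sigma\sigma_iy_j,\quad t_{kij}=E_\sigma\sigma_k\sigma_iy_j .$$

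Since $\sigma_jy_j=-y_j$, we have $b_{jj}=-f_j$. Both $f_j$ and $b_{ij}$ have mean zero given $U$ and all observations except $O_j$. The idealized statistics are

$$F=\sum_jf_j,\quad \Gamma=\sum_{i,j}b_{ij}b_{ji}^\top,\quad Q_j=\sum_if_ib_{ij}^\top,\quad v=|Q|_2^2,\quad \omega=\sum_{i,j,k}t_{kij}\otimes b_{ji}\otimes f_k .$$

Put $\mu_j^2=E_\sigma|y_j|^2$, $\mu^2=\sum_j\mu_j^2$ and $\mu_*=\max_j\mu_j$. Bessel's inequality on $\{\pm1\}^n$ gives

$$|f_j|^2+\sum_i|b_{ij}|^2\le\mu_j^2,\qquad\sum_{k\ne i}|t_{kij}|^2\le2\mu_j^2, \tag{A.1}$$

where the last sum is over pairs $(k,i)$. Let $Y=1+\mu^2+(E_\sigma|\sum_jy_j|^2)^{1/2}$. By (A1), $E\mu_j^8\lesssim n^{-4}$. The Marcinkiewicz–Zygmund inequality, applied given the split and the training data, bounds $\|\sum_jy_j\|_8$. Hence

$$\|\mu\|_8+\|F\|_8+\|Y\|_4\lesssim1,\qquad\|\mu_*\|_8\lesssim n^{-3/8}. \tag{A.2}$$

Finally, let $D$ be the conditional probability, given the data, that a run raises an alarm. Let $D^k$ be the same probability given also that index $k$ is deleted. Then $D^k$ does not depend on $O_k$. For $L\ge\max\{1,\log(1/\varepsilon)\}$, put

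$$\ell=\min\{\log(1/D),L\},\qquad\ell^k=\min\{\log(1/D^k),L\}.$$

## Appendix II. Proofs of theorems

We first construct test functions. Let $K\ge2$ and $s\ge2/K$. Choose a smooth radial function $h$ on $\mathbb R^m$ that is nondecreasing in $|x|$, equals $0$ for $|x|\le s-1/K$ and equals $1$ for $|x|\ge s$. Write $\bar h$ for its standard Gaussian mean. With $P_t$ the Ornstein–Uhlenbeck semigroup, $g_0=\int_0^\infty\nabla P_th\,dt$ satisfies

$$x^\top g_0-\operatorname{div}g_0=h-\bar h .$$

If $p_m$ is the density of $\sqrt{\chi^2_m}$, solving this equation radially gives

$$g_0(x)=\frac{x}{|x|\,p_m(|x|)}\int_{|x|}^\infty(h-\bar h)\,p_m .$$

Thus $g_0$ points away from the origin, and $|g_0(x)|\lesssim\min(|x|,1)$ uniformly in $s$ and $K$.

Let $\xi(x,G)\in[0,1]$ be a smooth cutoff, with derivatives bounded uniformly in $K$. It equals one when $|x|,|G|\le K$ and $\lambda_{\min}(G)\ge\nu/2$. It vanishes unless $|x|,|G|\le2K$ and $\lambda_{\min}(G)\ge\nu/4$. For a field $g(x,l)$ with $|g|\lesssim1$, set

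$$\Phi(x,G,l)=\xi(x,G)\,G^{-1/2}g(G^{-1/2}x,l),\qquad X=\Gamma^{-1/2}F .$$

Evaluating $\Phi$ at $(F,\Gamma,\ell)$ and $g$ at $(X,\ell)$, we get

$$E\{F^\top\Phi-\operatorname{tr}(\Gamma\nabla_x\Phi)\}=E\,\xi\,(X^\top g-\operatorname{div}g)+O(1/K). \tag{A.3}$$

Indeed, the term containing $\nabla_x\xi$ is at most $CK^{1/2}1\{|F|>K\}$. Below, $K^{O(1)}$ denotes a fixed absolute power of $K$. We take $h$ so that its first four derivatives are $\lesssim K^{O(1)}$. Mehler's formula gives the same bound for the first three derivatives of $g_0$.

**Proof of Theorem 1.** We may assume $\varepsilon R\ge1$. Take $L=2R$ and

$$w(l)=\frac1R\sum_{i=1}^R(1-e^{-l})^{2^i}.$$

Given the data, $\mathcal P$ has probability $w(\log(1/D))$ and is independent of the final run. This probability is within $2^Re^{-2R}$ of $w(\ell)$. With $z=e^{-l}$,

$$0\le w'(l)\le\frac1R\sum_i2^iz\,e^{-2^{i-1}z}\lesssim\frac1R .$$

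Also $z(1-z)^J\le1/J$, so $E\{w(\ell)D\}\lesssim1/R$.

Apply Lemma 3 with $g=w(l)g_0(x)$. The terms containing $\partial_l$ are $\lesssim K^{O(1)}(\varepsilon R)^{-1/2}$. By Lemma 4(ii), the remaining term is $\lesssim K^{O(1)}(R^{-1/2}+B^{-1/8})+o(1)$. Writing $e=(\varepsilon R)^{-1/2}+B^{-1/8}$, we obtain from (A.3)

$$\big|E\,w(\ell)\,\xi\,\{h(X)-\bar h\}\big|\lesssim K^{-1}+K^{O(1)}e+o(1),$$

uniformly in $s$.

By Lemma 4(iii), an error of the same order lets us restrict to the event where $\xi=1$ and $\sqrt{T_{n,C}}$ is within $1/K$ of $|X|$. On this event, $1\{T_{n,C}>x\}$ lies between the functions $h(X)$ with $s=\sqrt x+2/K$ and $s=\sqrt x-1/K$. Their Gaussian means are $1-G_m(x)+O(1/K)$, because $p_m$ is bounded. Values $\sqrt x<3/K$ follow by monotonicity. Taking $K$ to be a small negative power of $e$ proves (4). □

**Proof of Theorem 2.** For the first split of the final run, put

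$$a_k=(2/n_0)^{1/2}1\{k\in V\}\Sigma_T^{-1/2}\psi_T(O_k),\qquad Z=\sum_ka_k .$$

By (A1)–(A3), $T_{n,1}=|Z|^2+o_P(1)$. Moreover $\sum_ka_ka_k^\top\to I_m$ and $|a|_\infty\to0$ in $L^2$.

For $k\in V$, the pair $(Z-a_k,\ell^k)$ does not depend on $O_k$. Apply Lemma 2 to the coordinates of $w(\ell)g_0(Z)$, with $w$ and $L$ as above. By Lemma 1, which holds for any alarm rule,

$$|E\,w(\ell)\{h(Z)-\bar h\}|\lesssim R^{-1}\sqrt{L/\varepsilon}+o(1)\lesssim(\varepsilon R)^{-1/2}+o(1).$$

The same bracketing gives the claim on $\mathcal P$. Subtracting it from the unconditional $\chi^2_m$ limit gives the claim on $\mathcal P^c$. Corollary 1 follows by adding the latter to Theorem 1. □

**Proof of Theorem 3.** Take $L=\frac12\log J$ and $s=(\chi^2_{m,\alpha})^{1/2}-1/K$, so that $\alpha\le\bar h\le\alpha+C/K$. We may assume that $J$, $B$ and $K$ exceed any given constant. If $\ell<L$ then $D>J^{-1/2}$, so $\Pr(\mathcal P,\ell<L)\le e^{-\sqrt J}$.

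We now let the weight depend on $x$ as well:

$$g(x,l)=w\big\{\sqrt{\varepsilon/L}\,(l-L/2)-a(x)\big\}\,g_0(x),\qquad a(x)=a_0\big(\sqrt{|x|^2+K^{-2}}\big).$$

Here $a_0\ge0$ and $w$ are smooth and nondecreasing, and $w=0$ on $(-\infty,0]$. Then $\Phi$ vanishes unless $\ell>L/2$, in which case $D\le J^{-1/4}$. Combine (A.3), Lemma 3, and Lemma 4(ii) with weight $1\{\ell>L/2\}$. This gives

$$E\,\xi\,\{X^\top g-\operatorname{div}g-C_1w'|g_0|\}\lesssim K^{-1}+K^{O(1)}(J^{-1/8}+B^{-1/8})+o(1). \tag{A.4}$$

The constant $C_1$ comes from the first term of Lemma 3 on $\{|f|_2^2\le2/\nu\}$. It depends only on $m$ and $\nu$.

Choose $a_0$ bounded, with $a_0'=C_1$ on $[0,(\chi^2_{m,\alpha})^{1/2}+1]$. Choose $w$ to reach the value one on a bounded interval, slowly enough that $C_1w'\sup|g_0|\le\alpha$. For large $J$, we then have $w=1$ and $w'=0$ at $l=L$, for every $x$. The expression in braces in (A.4) equals

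$$w\,(h-\bar h)+w'\,(\nabla a^\top g_0-C_1|g_0|).$$

We claim that it is at least $h\,1\{\ell=L\}-\bar h-C/K$. There are three cases.

- If $\ell=L$, the expression equals $h-\bar h$.
- If $\ell<L$ and $|X|\le s$, the first term is at least $-\bar h$. The second is at least $-C/K$, because $g_0$ points outward and $|g_0(x)|\lesssim|x|$.
- If $\ell<L$ and $|X|>s$, the first term is nonnegative and the second is at least $-\alpha\ge-\bar h$.

Hence $E[\xi\,h(X)1\{\ell=L\}]$ exceeds $\alpha$ by at most a constant multiple of the right side of (A.4). Lemma 4(iii) transfers this bound to $\Pr(\ell=L,\ T_{n,C}>\chi^2_{m,\alpha})$. Take $K$ to be a small power of $\min(J,B)$. □

**Proof of Theorem 4.** By Lemma 4(i) and Chebyshev's inequality, it suffices to study the idealized statistics.

*Part (i).* Write $y_j=(1-\sigma_j)\tilde y_j$, where $\tilde y_j$ does not depend on $\sigma_j$. For $x\in\mathbb R^m$, Bessel's inequality for $\tilde y_j$ gives

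$$x^\top\Gamma x\le\sum_{i,j}(x^\top b_{ij})^2\le\sum_jE_\sigma(x^\top\tilde y_j)^2=E_\sigma\frac2{n_0}\sum_{j\in V}\{x^\top\psi_T(O_j)\}^2 .$$

By (A1), the right side is $x^\top(E_\sigma\Sigma_T)x+o_P(|x|^2)$.

*Condition (N).* Split $y=y^\circ+y^d$ according to $\psi_T=\psi^\circ+d_T$. If $\sigma'$ is the perturbed split in (N), then

$$E\sum_j\sum_{I\subset\{1,\dots,n\}}2^{-|I|}\Big|E_\sigma y_j^d\prod_{i\in I}\sigma_i\Big|^2=E\sum_jy_j^d(\sigma)^\top y_j^d(\sigma')\lesssim E|Pd_T^\top d_{T'}|\to0 .$$

So the arrays $f^d$, $b^d$ and $(t^d_{kij})_{k\ne i}$ tend to zero in mean square. For $y^\circ$, the matrix $b^\circ$ is diagonal with entries $-f_j^\circ$, and $t^\circ_{kij}=0$ for $k\ne i$. Moreover $|f^\circ|_\infty=o_P(1)$.

It follows that $\Gamma-\Sigma^\circ$, $|f|_2^2-\operatorname{tr}\Sigma^\circ$ and $v$ are $o_P(1)$. By (S.2), so is $\omega$.

For $i\ne j$, $f_i^d-b_{ji}^d$ does not depend on $O_j$. Using this twice gives $E f_i^{d\top}f_j^d=E\,b_{ji}^{d\top}b_{ij}^d$. Therefore $E|\sum_jf_j^d|^2\le E\sum_{i,j}|b^d_{ij}|^2\to0$. This proves the expansions in (iii). The bound on $\Pr(\mathcal P^c)$ is a union bound over the runs.

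*Condition (S).* Let $\partial_ky_j$ be half the difference between the values of $y_j$ at $\sigma_k=1$ and $\sigma_k=-1$. Put $z_j=\sum_{k\ne j}f_k\otimes\partial_ky_j$. Its Fourier coefficients of degrees zero and one are

$$\sum_{k\ne j}f_k\otimes b_{kj}\qquad\text{and}\qquad\sum_{k\ne i,j}f_k\otimes t_{kij}.$$

Let $q_j$ be the $L^2(\sigma)$ norm of this low-degree part. By (A.1) and (S.2), it suffices to show that $\sum_jq_j^2=o_P(1)$.

Obtain $\tilde z_j$ from $z_j$ by multiplying the coefficients of degree $i$ by $2^{-i}$. This operation is an average, so $\|\tilde z_j\|_1\le\|z_j\|_1$, with norms taken over $\sigma$. Parseval's identity gives $\|\tilde z_j\|_2\le|f|_2\mu_j\lesssim n^{-1/2}$. By Khintchine's inequality, duality and interpolation,

$$q_j^2\lesssim\|\tilde z_j\|_{4/3}^2\le\|\tilde z_j\|_1\|\tilde z_j\|_2\lesssim n^{-1/2}\|z_j\|_1 .$$

Since $|f_k|\lesssim n^{-1/2}$, we have $E\|z_j\|_1\lesssim\beta_n$. Thus $E\sum_jq_j^2\lesssim\sqrt n\,\beta_n\to0$. □

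**Proof of Theorem 5.** Put $\psi_T=\varphi_{M(T)}$ and $\vartheta_T=A\gamma^*$. By (B1), (B2) and (S.3), $|a^\top u_M|\lesssim1+|a^\top W_M|$ for unit vectors $a$. This gives (A1). It also bounds $\mathcal I_M$ above, which gives (A3).

Given the split and the training data, the submodel is nonrandom and the validation sample is i.i.d. Lemma 5 therefore gives (A2). Part (i) now follows from Corollary 1.

For (ii), the tested vector is $\hat F+\sqrt{n_0}\Delta_n$. Apply Theorem 4(iii) with $\psi^\circ=\varphi_{M_o}$, and then the central limit theorem. By Lemma 4(i), the Monte Carlo errors exceed $B^{-1/4}$ with probability $\lesssim B^{-1/2}+o(1)$. □

## References

Austern, M. and Zhou, W. (2025). Asymptotics of cross-validation. *Ann. Inst. Henri Poincaré Probab. Stat.* **61**.

Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020). Cross-validation confidence intervals for test error. *NeurIPS* **33**.

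Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49**.

Beran, R. (1997). Diagnosing bootstrap success. *Ann. Inst. Statist. Math.* **49**.

Chatterjee, S. (2008). A new method of normal approximation. *Ann. Probab.* **36**.

Du, H., Liu, Z., Li, X. and Guo, B. (2026). How wrong can the standard error of cross-validation be? arXiv:2612.42377.

Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. *STOC*.

Fan, J., Guo, S. and Hao, N. (2012). Variance estimation using refitted cross-validation in ultrahigh dimensional regression. *J. Roy. Statist. Soc. B* **74**.

Fava, B. (2026). Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.

Guo, F. R. and Shah, R. D. (2025). Rank-transformed subsampling: inference for multiple data splitting and exchangeable p-values. *J. Roy. Statist. Soc. B* **87**.

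He, E. and Yan, Z. (2026). Non-normal limits and joint calibration of cross-fitted heterogeneity tests. arXiv:2611.15333.

Impagliazzo, R., Moore, C. and Russell, A. (2014). An entropic proof of Chang's inequality. *SIAM J. Discrete Math.* **28**.

Kim, B. and Barber, R. F. (2023). Black-box tests for algorithmic stability. *Inf. Inference* **12**.

Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli* **30**.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory* **21**.

Lin, D. Y. and Wei, L. J. (1989). The robust inference for the Cox proportional hazards model. *J. Amer. Statist. Assoc.* **84**.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* **44**.

Meinshausen, N., Meier, L. and Bühlmann, P. (2009). p-values for high-dimensional regression. *J. Amer. Statist. Assoc.* **104**.

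Smith, A. and Thakurta, A. (2013). Differentially private feature selection via stability arguments, and the robustness of the Lasso. *COLT*.

Stein, C. (1986). *Approximate Computation of Expectations*. IMS.

Tang, B. (n.d.). Refitted dimension-reduced tests for Cox's models based on regularization. Manuscript.

Wang, J., He, X. and Xu, G. (2020). Debiased inference on treatment effect in a high-dimensional model. *J. Amer. Statist. Assoc.* **115**.

## Supplemental material

**Lemma 1.** Let the alarm rule use only the observations in its subsample. For every data set and every array $a$,

$$\Big|\sum_ka_k(\ell-\ell^k)\Big|\lesssim\sqrt{L/\varepsilon}\,|a|_2+(L^2/\varepsilon)|a|_\infty,\qquad\sum_k(\ell-\ell^k)^2\lesssim L^3/\varepsilon .$$

**Proof.** We have $D^k\le D/\varepsilon$. So if $D\le\varepsilon e^{-L}$, then $\ell^k=\ell=L$ for all $k$. Otherwise $\log(1/D)\le2L$, and we put $r_k=D^k/D$.

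Fix the data. Conditionally on an alarm, the law of the subsample has density at most $1/D$ with respect to its original product law. Its relative entropy is therefore at most $2L$. Under this conditional law, index $k$ is deleted with probability $\varepsilon r_k$.

Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. Each of these dominates the corresponding squared Hellinger distance. Hence

$$\varepsilon\sum_k(\sqrt{r_k}-1)^2\le2L .$$

If $r_k\ge1/4$, then $|\ell-\ell^k|\le|\log r_k|\le4|\sqrt{r_k}-1|$. At most $8L/\varepsilon$ indices have $r_k<1/4$, and for these $|\ell-\ell^k|\le L$. Both bounds follow. □

**Lemma 2.** Condition on any randomization that is independent of the data. Suppose that $a_k$ has mean zero given all observations except $O_k$. Let $\mathbf s$ and $\mathbf s^k$ be random vectors, with $\mathbf s^k$ not depending on $O_k$. If $H$ is bounded with two bounded derivatives, then

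$$E\Big[H(\mathbf s)\sum_ka_k\Big]=E\Big[\nabla H(\mathbf s)^\top\sum_ka_k(\mathbf s-\mathbf s^k)\Big]+O\Big(\sup|\nabla^2H|\;E\Big[|a|_\infty\sum_k|\mathbf s-\mathbf s^k|^2\Big]\Big).$$

**Proof.** Subtract $E\,a_kH(\mathbf s^k)=0$ from the $k$th term and expand $H(\mathbf s^k)$ about $\mathbf s$. □

**Lemma 3.** Assume (A1). Let $\Phi(x,G,l)\in\mathbb R^m$ be bounded with three bounded derivatives. Let $[\Phi]$ be the sum of the norms of its first and second derivatives in $(x,G)$. With all functions evaluated at $(F,\Gamma,\ell)$,

$$\big|E\{F^\top\Phi-\operatorname{tr}(\Gamma\nabla_x\Phi)\}\big|\lesssim\sqrt{L/\varepsilon}\;E\big\{|f|_2|\partial_l\Phi|+\sqrt v\,|\partial_l\nabla_x\Phi|\big\}+E\big\{(|\omega|+Y\sqrt v)[\Phi]\big\}+o(1).$$

The implied constant depends only on $m$. The $o(1)$ term depends on $\Phi$ only through its derivative bounds.

**Proof.** *Step 1: deleting one observation.* Define

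$$F^k=\sum_{j\ne k}(f_j-b_{kj}),\qquad\Gamma^k=\sum_{i,j\ne k}(b_{ij}-t_{kij})(b_{ji}-t_{kji})^\top .$$

Each factor is an average with weight $1-\sigma_k$, which vanishes whenever $k\in T$. So $F^k$ and $\Gamma^k$ do not depend on $O_k$. We have

$$F-F^k=f_k+\sum_{j\ne k}b_{kj}=2f_k+E_\sigma\Big[\sigma_k\sum_jy_j\Big],$$

$$\Gamma-\Gamma^k=\sum_{i,j\ne k}(t_{kij}b_{ji}^\top+b_{ij}t_{kji}^\top)+\rho_k .$$

Here $\rho_k$ collects the terms quadratic in $t$ and the terms of $\Gamma$ with $i=k$ or $j=k$. By (A.1), $\sum_k|\rho_k|\lesssim\mu^2$. By (A.1) and Bessel's inequality,

$$\sum_k\big(|F-F^k|^2+|\Gamma-\Gamma^k|^2\big)\lesssim Y^2. \tag{S.1}$$

Let $\omega'$ be the part of $\omega$ with $k\ne i$ and $k\ne j$. Since $t_{kkj}=f_j$, the terms with $k=i$ sum to $\sum_kQ_k\otimes f_k$. Since $t_{kik}=-b_{ik}$, the remaining terms with $k=j$ have total norm at most $\mu_*\mu^2$. Thus

$$|\omega-\omega'|\le\mu\sqrt v+\mu_*\mu^2,\qquad\Big|\sum_k(\Gamma-\Gamma^k)\otimes f_k\Big|\lesssim|\omega|+\mu\sqrt v+\mu_*\mu^2. \tag{S.2}$$*Step 2: a first integration by parts.* Take $\mathbf s=(F,\Gamma,\ell)$ and $\mathbf s^k=(F^k,\Gamma^k,\ell^k)$. Apply Lemma 2 to matching coordinates of $f_k$ and $\Phi$. The remainder is $o(1)$ by (A.2), (S.1) and Lemma 1.

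Lemma 1 bounds the contribution of $\partial_l\Phi$, and (S.2) bounds that of $\nabla_G\Phi$. Both bounds have the stated form, since all terms containing $\mu_*$ have expectation $o(1)$. The coefficient of $\nabla_x\Phi$ is

$$\sum_kf_k(F-F^k)^\top=\Gamma+\sum_j\tilde Q_j,\qquad\tilde Q_j=\sum_{k\ne j}(f_k-b_{jk})b_{kj}^\top .$$

*Step 3: a second integration by parts.* The factor $f_k-b_{jk}$ does not depend on $O_j$. Hence $\tilde Q_j$ has mean zero given the other observations. By (A.1),

$$|\tilde Q|_\infty\lesssim\mu_*\mu,\qquad|\tilde Q-Q|_2\lesssim\mu_*\mu .$$

Apply Lemma 2 to matching entries of $\tilde Q_j$ and $\nabla_x\Phi$. The remainder is $o(1)$, because $E(\mu_*\mu Y^2)\to0$ by (A.2). By (S.1) and Lemma 1, the main term is

$$\lesssim E\{Y\sqrt v\,[\Phi]\}+\sqrt{L/\varepsilon}\,E\{\sqrt v\,|\partial_l\nabla_x\Phi|\}+o(1).\qquad\square$$

**Lemma 4.** Assume (A1) and (A2).

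(i) Each of $\hat F-F$, $\hat\Gamma-\Gamma$, $\hat k-|f|_2^2$, $\hat v-v$ and $\hat\omega-\omega$ is the sum of an $o_P(1)$ term and a term with second moment $\lesssim1/B$.

(ii) For any function $w\in[0,1]$ of the data,

$$E\,w\big(|\omega|+Y\sqrt v+|f|_21\{|f|_2^2>2/\nu\}\big)\lesssim(E\,wD)^{1/2}+B^{-1/8}+o(1).$$

(iii) With $\xi$ and $X$ as in Appendix II,

$$E\,w\,1\big\{\xi\ne1\ \text{ or }\ |\sqrt{T_{n,C}}-|X||>1/K\big\}\lesssim E\,wD+K^{-1}+K^{O(1)}/B+o(1).$$

**Proof.** (i) By (A2), $|\hat y_a-y_a|_2=o_P(1)$ and $\hat F=B^{-1}\sum_{a,j}y_{aj}+o_P(1)$. Replacing $\hat y$ by $y$ changes $k_{aa'}$ by $o_P(1)$. The same holds for $c_{aa'}$ with $a\ne a'$, because $\sigma_{a'}$ is independent of $(\hat y_a,y_a)$.

After this replacement, and given the data and $U$, the five statistics are U-statistics in the $B$ independent splits. Expanding their kernels shows that their conditional means are $F$, $\Gamma$, $|f|_2^2$, $v$ and $\omega$. By (A1) and Khintchine's inequality, $\|k_{12}\|_4+\|c_{12}\|_8\lesssim1$. All kernels therefore have bounded second moments, and Hoeffding's variance bound gives (i).

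(ii) The expression in parentheses is $\lesssim\mu^3+Y\mu^2+\mu$, so it is bounded in $L^2$. The event that the final run raises an alarm has $w$-weighted probability $E\,wD$. The event that some error in (i) exceeds $B^{-1/4}$ has probability $\lesssim B^{-1/2}+o(1)$. Use the Cauchy–Schwarz inequality on these two events. Outside them, (2) gives $v+|\omega|\le3B^{-1/4}$ and $|f|_2^2\le2/\nu$.

(iii) Exclude an alarm, the event $\max(|F|,|\Gamma|)>K$, and the event that an error in (i) exceeds a small multiple of $K^{-2}$. On what remains, $\lambda_{\min}(\Gamma)\ge\nu/2$, so $\xi=1$. Also $|\hat\Gamma^{-1/2}\hat F-X|\le1/K$. □

For the last lemma, fix $M\in\mathcal M_n$ and drop it from the notation. For a validation sample of size $n'$, let $N_j(t)$ and $Y_j(t)$ be the counting and at-risk processes. Put

$$S^{(i)}(\theta,t)=\frac1{n'}\sum_jY_j(t)W_j^{\otimes i}e^{\theta^\top W_j},\quad s^{(i)}(t)=ES^{(i)}(\theta^*,t),\quad \bar W=\frac{S^{(1)}}{S^{(0)}},\quad \bar w=\frac{s^{(1)}}{s^{(0)}},$$

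with $0/0=0$. The score of subject $j$ is

$$u_j=\int_0^\tau\{W_j-\bar w(t)\}\{dN_j(t)-Y_j(t)e^{\theta^{*\top}W_j}d\Lambda_0(t)\}. \tag{S.3}$$

The residual $\hat u_j$ replaces $\theta^*$, $\bar w$ and $\Lambda_0$ by $\hat\theta$, $\bar W(\hat\theta,\cdot)$ and Breslow's estimator $\hat\Lambda$.

**Lemma 5.** Assume (B1) and (B2). Uniformly in $M\in\mathcal M_n$ and $n/8\le n'\le n$,

$$\Big|\sqrt{n'}(\hat\theta-\theta^*)-\mathcal I^{-1}\frac1{\sqrt{n'}}\sum_ju_j\Big|+\max_j|\hat{\mathcal I}^{-1}\hat u_j-\mathcal I^{-1}u_j|=O_P(d^{3/2}/\sqrt n).$$

**Proof.** The risk sets are nested. Symmetrization and Doob's inequality therefore give

$$E\sup_t|S^{(i)}(\theta^*,t)-s^{(i)}(t)|^2\lesssim d^i/n,\qquad i=0,1,2 .$$

Since $s^{(0)}$ is bounded below and $|\bar W|\lesssim\sqrt d$, we get $E\sup_t|\bar W(\theta^*,t)-\bar w(t)|^2\lesssim d/n$. Likewise, the weighted covariance of the risk set is uniformly within $O_P(d/\sqrt n)$ of its population value. Integrating against the average counting process, and using Chebyshev's inequality for the population part, gives $|\hat{\mathcal I}(\theta^*)-\mathcal I|=O_P(d/\sqrt n)$.

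The partial likelihood score at $\theta^*$, divided by $\sqrt{n'}$, differs from $n'^{-1/2}\sum_ju_j$ by a martingale integral of $\bar W-\bar w$. This integral has second moment $\lesssim d/n$. The normalized score itself is $O_P(\sqrt d)$.

On a ball $|\theta-\theta^*|\le K\sqrt{d/n}$, each weight $e^{\theta^\top W_j}$ changes by a factor $1+O(Kd/\sqrt n)$. A weighted variance is a minimum of weighted second moments. So the information changes by a factor of the same form, in the order of positive semidefinite matrices.

Concavity now gives $|\hat\theta-\theta^*|=O_P(\sqrt{d/n})$. The score equation gives the stated expansion, with remainder $O_P(d/\sqrt n)\,O_P(\sqrt d)$. Also $\hat{\mathcal I}^{-1}-\mathcal I^{-1}=O_P(d/\sqrt n)$ in operator norm.

The same bound on the weights gives $\sup_t|\bar W(\hat\theta,t)-\bar w(t)|=O_P(d^{3/2}/\sqrt n)$. At $\theta^*$, the error of Breslow's estimator is a martingale integral that is uniformly $O_P(n^{-1/2})$. Hence $\sup_t|\hat\Lambda(t)-\Lambda_0(t)|=O_P(d/\sqrt n)$.

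The supremum and the total variation of $W_j-\bar w$ are $\lesssim\sqrt d$. Integration by parts in (S.3) therefore yields $\max_j|\hat u_j-u_j|=O_P(d^{3/2}/\sqrt n)$. Since $|u_j|\lesssim\sqrt d$, the lemma follows. □
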